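\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Approximation of Complex Zonoids and Uniform Approximation by Shallow Complex-Valued Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well a complex zonoid in $\CC^{d+1}$ can be approximated by a Minkowski sum of $n$ discs. We show that the worst-case error has exact order $n^{-\frac12-\frac1d}$ for every $d\geq1$. This is smaller by a power of $n$ than what follows from the optimal theorem for real zonoids. More generally, for each $p>0$ other than an even integer, we find the exact order in $\epsilon$ of the dimension $n$ needed to embed complex or quaternionic subspaces of $L_p$ of a fixed dimension into $\ell_p^n$ with distortion $1+\epsilon$. The same argument gives uniform approximation rates for shallow complex-valued neural networks. The main new tool is a covering lemma for arrangements of hyperplanes which does not require the hyperplanes to separate space.
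\end{abstract}

\section{Introduction}

A complex zonotope in $\CC^{d+1}$ with $n$ summands is a Minkowski sum of $n$ centered discs, each lying in a complex line:
\begin{equation}
 P=\{v_1z_1+\cdots+v_nz_n:\ z_i\in\CC,\ |z_i|\leq1\},\qquad v_i\in\CC^{d+1}.
\end{equation}
We call a convex body a complex zonoid if it is a Hausdorff limit of such sums. Examples are the Euclidean ball and the circularly symmetric complex projection bodies of \cite{AB}. The polars of complex zonoids are the unit balls of the finite-dimensional subspaces of complex $L_1$.

Our question is the following. Given a complex zonoid $Z$, how small can $\epsilon$ be if we require $Z\subset P\subset(1+\epsilon)Z$ for a sum $P$ of $n$ discs? The dimension $d\geq 1$ is fixed throughout.

For real zonoids in $\RR^{d+1}$ and sums of $n$ segments, the worst-case error is known to be
\begin{equation}\label{eq:real}
 \epsilon(n)\asymp n^{-\frac12-\frac3{2d}}.
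\end{equation}
The lower bound is due to Bourgain, Lindenstrauss and Milman \cite{BLM}. After work of Bourgain and Lindenstrauss \cite{BL}, Matou\v{s}ek \cite{Mat} proved the upper bound for $d\geq4$, and Siegel \cite{Sie} removed the logarithm which remained for $d=2,3$.

We do not know of earlier work on the problem for general complex zonoids. For the ball in $\CC^2$ it becomes a problem about sums of distances on the two-sphere, of the kind studied by Wagner \cite{Wag}. In general one can regard $Z$ as a real zonoid in $\RR^{2d+2}$, apply \eqref{eq:real}, and turn each segment into a disc by averaging over the rotations $e^{it}$. This gives
\begin{equation}\label{eq:naive}
 \epsilon(n)\leq Cn^{-\frac12-\frac{3}{4d+2}}.
\end{equation}
Dividing by the circle action lowers the dimension of the sphere from $2d+1$ to $2d$, so one might guess that the correct exponent is $\frac12+\frac3{4d}$. It is in fact larger, namely $\frac12+\frac1d$.

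\begin{theorem}\label{thm:zonoid}
There are constants $c,C>0$, depending only on $d$, such that the following holds for $0<\epsilon<1$. For every complex zonoid $Z\subset\CC^{d+1}$ there is a sum $P$ of at most $C\epsilon^{-\frac{2d}{d+2}}$ discs with $Z\subset P\subset(1+\epsilon)Z$. If $Z$ is the Euclidean ball, then at least $c\,\epsilon^{-\frac{2d}{d+2}}$ discs are necessary.
\end{theorem}

In $\CC^2$, for example, the error is of order $n^{-3/2}$, whereas \eqref{eq:naive} gives $n^{-1}$.

We prove this in dual form, and for all three scalar fields $\FF\in\{\RR,\CC,\HH\}$ at once. Put $\beta=\dim_\RR\FF$. Scalars act on the right, $\ip{y}{x}=\sum_i\overline{y_i}x_i$, and $S$ is the unit sphere of $\FF^{d+1}$. When $\FF=\CC$, the support function of $P$ is $\sum_i|\ip{v_i}{x}|$. Hence the support functions of complex zonoids are the norms
\begin{equation}\label{eq:support}
 h_Z(x)=\int_S|\ip yx|\,d\tau(y),
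\end{equation}
where $\tau$ is a finite positive measure. The inclusions in Theorem \ref{thm:zonoid} say that $h_Z\leq h_P\leq(1+\epsilon)h_Z$, so they describe an embedding of a subspace of $L_1$ into $\ell_1^n$.

For $p>0$, let $N_p^\FF(d,\epsilon)$ be the least $n$ such that every $(d+1)$-dimensional subspace $E$ of an $\FF$-valued $L_p$ space admits an $\FF$-linear map $J:E\to\ell_p^n(\FF)$ with $\|f\|_p\leq\|Jf\|_p\leq(1+\epsilon)\|f\|_p$. Theorem \ref{thm:zonoid} is the case $\FF=\CC$, $p=1$ of the next result.

\begin{theorem}\label{thm:embedding}
Suppose that $p>0$ is not an even integer. Then for $0<\epsilon<1$ we have
\begin{equation}
 N_p^\FF(d,\epsilon)\asymp\epsilon^{-\frac{2\beta d}{\beta(d+1)+2p}},
\end{equation}
with constants depending only on $d$ and $p$. The lower bound holds already when $E$ is Euclidean.
\end{theorem}

Even $p$ must be excluded, since isometric embeddings then exist. For real scalars and $p\geq1$, Li, Lin and Woodruff \cite{LLW} proved the lower bound and matched it up to logarithms for odd integers $p$, and the optimal upper bound was recently obtained by Li \cite{Li}. Our contribution is the case of complex and quaternionic scalars. Over $\CC$, the averaging argument above turns the optimal real bound into $C\epsilon^{-\frac{2d+1}{d+1+p}}$, while the true order is $\epsilon^{-\frac{2d}{d+1+p}}$.

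The real zonoid problem is closely tied to approximation by shallow ReLU networks \cite{Bach,Sie}, and the complex problem is tied to complex-valued networks in the same way. We say that $\sigma:\FF\to\CC$ is an \emph{activation of degree} $p>0$ if it is $C^\infty$ on $\FF\setminus\{0\}$, in the real sense, and $\sigma(t\zeta)=t^p\sigma(\zeta)$ for all real $t\geq0$. Besides $|\zeta|^p$, this class contains the complex cardioid
\begin{equation}
 \sigma(\zeta)=\tfrac12(1+\cos\arg\zeta)\,\zeta,
\end{equation}
which was introduced in \cite{VYL} as an extension of the ReLU to $\CC$. Define
\begin{equation}
 X=\{x\in\FF^{d+1}:\ |x_i|\leq1\text{ for all }i,\ x_j=1\text{ for some }j\},
 \qquad \gamma(q)=\frac{2q+\beta}{2\beta d}.
\end{equation}
The set $X$ is a union of $d+1$ polydiscs, and every vector in $\FF^{d+1}$ is a scalar multiple of a point of $X$. All of our upper bounds come from the following theorem, in which $D_x^\alpha$ is a partial derivative in the real coordinates of $x$.

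\begin{theorem}\label{thm:measure}
Let $\sigma$ be an activation of degree $p>0$. For every probability measure $\tau$ on $S$ and every $n\geq1$, there is a probability measure $\tau'$ carried by at most $n$ points of the support of $\tau$ such that
\begin{equation}\label{eq:main}
 \sup_{x\in X}\left|D_x^\alpha\int_S\sigma(\ip yx)\,d(\tau-\tau')(y)\right|\leq Cn^{-\frac12-\gamma(p-|\alpha|)}
 \qquad\text{for all }|\alpha|<p,
\end{equation}
where $C=C(d,\sigma)$. If $\gamma(p)<\frac12$, then $\tau'$ can be chosen to be the average of $n$ (not necessarily distinct) Dirac masses.
\end{theorem}

In particular, for $d\geq3$ a complex zonoid can be approximated to Hausdorff distance $O(n^{-\frac12-\frac1d})$ by a sum of $n$ discs of equal radius.

To state the consequence for networks, take $\FF=\CC$ and let $\Omega$ be the unit ball of $\CC^d$. The variation norm $\|f\|_{\mathcal K_1(\sigma)}$ is the infimum of the total variations of the complex measures $\mu$ on $S$ for which
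\begin{equation}\label{eq:variation}
 f(x)=\int_S\sigma(\ip\omega x+b)\,d\mu(\omega,b),\qquad x\in\Omega.
\end{equation}

\begin{theorem}\label{thm:network}
Let $\sigma:\CC\to\CC$ be an activation of degree $p>0$, and suppose that $\|f\|_{\mathcal K_1(\sigma)}\leq1$. For every $n\geq 1$ there is a network $f_n(x)=\sum_{i=1}^na_i\sigma(\ip{\omega_i}x+b_i)$, with $(\omega_i,b_i)\in S$ and $\sum_i|a_i|\leq2$, such that
\begin{equation}
 \|f-f_n\|_{W^m(L_\infty(\Omega))}\leq C(d,\sigma)\,n^{-\frac12-\frac{p-m+1}{2d}}
 \qquad\text{for all integers }0\leq m<p.
\end{equation}
\end{theorem}

Cardioid networks therefore converge uniformly at the rate $n^{-\frac12-\frac1d}$ on their variation space. The corresponding rate for ReLU networks on the same domain $\Omega\subset\RR^{2d}$ is $n^{-\frac12-\frac3{4d}}$ \cite{Sie}. For rates of complex-valued networks on classical smoothness classes, see \cite{GV}. We remark that for the real ReLU$^k$ function, \cite{Sie} also handles derivatives of the top order $|\alpha|=p$. Our method does not reach this endpoint, and we leave it open over $\CC$ and $\HH$.

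The proofs in \cite{Mat,Sie} rest on the fact that $|\ip yx|$ is linear on each side of a real hyperplane. Two points are regarded as close if few hyperplanes separate them, and the number of points which are pairwise far apart is bounded by the packing lemmas of Chazelle and Welzl \cite{CW} or Haussler \cite{Hau}. A complex hyperplane separates nothing, and $|\ip yx|$ is nowhere a polynomial. We replace each hyperplane by a cloud of parallel ones, whose density is matched to the Taylor remainder of $\sigma$, and we count the hyperplanes which meet a disc instead of a segment. The vertex-counting argument of \cite{CW} can be adapted to this setting, and the exponent it produces is the dimension over $\FF$. This is done in Section \ref{sec:geometry}. In Section \ref{sec:upper} we combine it with partial coloring, following the outline of \cite{Mat,Sie}, to prove the upper bounds. Section \ref{sec:lower} contains the lower bounds, for which standard methods suffice.

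\section{Geometric Lemmas}\label{sec:geometry}

We write $B(a,r)=\{\zeta\in\FF:|\zeta-a|\leq r\}$ and $Q=B(0,1)^d\subset\FF^d$. An affine function on $\FF^d$ is a map $\ell(x)=Lx+b$, where $L:\FF^d\to\FF$ is $\FF$-linear and $b\in\FF$. Given $\ell$, a measure on $\FF$ can be viewed as a measure on the parallel hyperplanes $\{\ell=\zeta\}$. The following covering lemma is the main step of the paper.

\begin{lemma}\label{lem:cover}
Let $0<h\leq1$, and let $\ell_1,\dots,\ell_N$ be affine functions on $\FF^d$ whose linear parts $L_i$ have norm at most $1$. Let $\kappa_1,\dots,\kappa_N$ be absolutely continuous positive measures on $\FF$ with $\sum_i\kappa_i(\FF)\leq1$, and suppose that
\begin{equation}\label{eq:doubling}
 \kappa_i(B(a,r))\leq A\,\kappa_i(B(a,r/2))\qquad\text{for all }a\in\FF,\ 0<r\leq h.
\end{equation}
Then $Q$ is a union of at most $Ch^{-\beta d}$ compact sets $E$, each with a marked point $z\in E$, such that the widths $w_i=\max_{x\in E}|\ell_i(x)-\ell_i(z)|$ satisfy
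\begin{equation}\label{eq:cover}
 w_i\leq h\quad\text{for all }i,\qquad\qquad \sum_{i=1}^N\kappa_i\big(B(\ell_i(z),w_i)\big)\leq Ch^\beta.
\end{equation}
The constant $C$ depends only on $d$ and $A$.
\end{lemma}

For uniformly distributed hyperplanes, a grid of mesh comparable to $h$ has these properties. The lemma says that every distribution satisfying \eqref{eq:doubling} does as well, provided that the shapes of the cells are adapted to it. We will use it through the following consequence. Here and below, $\RR^N$ carries the normalized norm $\|f\|=(\frac1N\sum_if_i^2)^{1/2}$.

\begin{lemma}\label{lem:subspaces}
Let $q>0$, and let $k$ be the least integer with $2k>2q+\beta$. Let $y_1,\dots,y_N\in S$, and let $\sigma_1,\dots,\sigma_N:\FF\to\RR$ be smooth away from $0$, with
\begin{equation}\label{eq:symbol}
 |\sigma_i(\zeta)|\leq|\zeta|^q\quad(\zeta\in\FF),\qquad|\nabla^k\sigma_i(\zeta)|\leq|\zeta|^{q-k}\quad(\zeta\neq0).
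\end{equation}
Then for every real $M\geq1$ there are at most $CM$ linear subspaces of $\RR^N$, of dimension at most $K$, such that each vector $(\sigma_i(\ip{y_i}x))_{i=1}^N$ with $x\in X$ is within distance $CM^{-\gamma(q)}$ of one of them. The constants $C$ and $K$ depend only on $d$ and $q$.
\end{lemma}

We will repeatedly need Auerbach's observation that a nonempty compact subset of a finite-dimensional real vector space contains a basis of its span in which all of its points have coordinates in $[-1,1]$. By Cramer's rule, any basis in the set with the largest absolute determinant has this property. We call it a \emph{maximal basis}.

\begin{proof}[Proof of Lemma \ref{lem:cover}]
For $x,v\in\FF^d$ put
\begin{equation}
 m(x,v)=\sum_{i=1}^N\kappa_i\big(B(\ell_i(x),|L_iv|)\big).
\end{equation}
This is the measure of the hyperplanes which meet the disc $\{x+vs:s\in\FF,\ |s|\leq1\}$. Since the $\kappa_i$ are absolutely continuous, $m$ is continuous and $m(x,0)=0$. Let $t_0=h/(4d)$, and let $\delta$ be the Lebesgue measure of $B(0,t_0/\sqrt d)$, so that $\delta\asymp h^\beta$. We say that $x'$ is a \emph{step} from $x$ if
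\begin{equation}
 |x'-x|\leq t_0\qquad\text{and}\qquad m(x,x'-x)\leq\delta.
\end{equation}
Let $V(x)$ be the compact set of points which can be reached from $x$ in $d$ steps. We first show that there cannot be many disjoint sets of this form.

Enlarge the family by $d$ further indices. For $1\leq j\leq d$, let $\ell_{N+j}$ be the $j$-th coordinate function and let $\kappa_{N+j}$ be Lebesgue measure on $B(0,2)$. Write $\widetilde m\geq m$ for the sum defining $m$, extended over all $N+d$ indices. To each $\theta=(i,\zeta)$ in $\Theta=\{1,\dots,N+d\}\times\FF$ we associate the set $H_\theta=\{\ell_i=\zeta\}$ and the linear part $L_i$. Let $\Pi$ be the measure on $\Theta$ which equals $\kappa_i$ on $\{i\}\times\FF$. Its total mass is at most $C(d)$.

If the linear parts of $\theta_1,\dots,\theta_d$ have trivial common kernel, then $H_{\theta_1}\cap\dots\cap H_{\theta_d}$ is a single point, which we call the vertex of the tuple. Let $G(x)\subset\Theta^d$ be the Borel set of such tuples whose vertex lies in $V(x)$. We claim that
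\begin{equation}\label{eq:vertices}
 \Pi^{\otimes d}(G(x))\geq\delta^d\qquad\text{for every }x\in Q.
\end{equation}

Call $(\theta_1,\dots,\theta_j)$ \emph{admissible} if the common kernel $W$ of its linear parts has dimension $d-j$ over $\FF$, and $H_{\theta_1}\cap\dots\cap H_{\theta_j}$ contains a point $x'$ which can be reached from $x$ in $j$ steps. The empty tuple is admissible. Consider an admissible tuple with $j<d$, and pick a unit vector $v\in W$. Some coordinate of $v$ has modulus at least $1/\sqrt d$, all coordinates of $x'$ have modulus at most $5/4$, and $t_0\leq1/4$. The added indices therefore ensure that $\widetilde m(x',vt_0)\geq\delta$. By continuity there is a $t\in(0,t_0]$ with $\widetilde m(x',vt)=\delta$. This means that the set
\begin{equation}
 \Theta'=\{(i,\zeta):\ L_iv\neq0,\ |\zeta-\ell_i(x')|\leq t|L_iv|\}
\end{equation}
has $\Pi$-measure $\delta$.

Given $\theta=(i,\zeta)\in\Theta'$, put $s=(L_iv)^{-1}(\zeta-\ell_i(x'))$. Then $|s|\leq t$, and the point $x'+vs$ lies on $H_\theta$ as well as on $H_{\theta_1},\dots,H_{\theta_j}$. Moreover,
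\begin{equation}\label{eq:conformal}
 |L_{i'}(vs)|=|L_{i'}v|\,|s|\leq|L_{i'}(vt)|\qquad\text{for every index }i'.
\end{equation}
It is here that the field structure is essential: all of the linear parts act as similarities on the same line $v\FF$. By \eqref{eq:conformal} we have $m(x',vs)\leq\delta$, so $x'+vs$ is a step from $x'$. As $L_i$ does not vanish on $W$, the tuple $(\theta_1,\dots,\theta_j,\theta)$ is admissible for every $\theta\in\Theta'$.

Admissible $d$-tuples belong to $G(x)$. By Fubini's theorem and downward induction on $j$, the section of $G(x)$ over any admissible $j$-tuple has measure at least $\delta^{d-j}$. The case $j=0$ is \eqref{eq:vertices}.

Disjoint sets $V(z)$ give disjoint sets $G(z)$. Hence a set $\mathcal N\subset Q$ for which the $V(z)$, $z\in\mathcal N$, are pairwise disjoint has at most $\Pi(\Theta)^d\delta^{-d}\leq Ch^{-\beta d}$ elements. Fix a maximal such set $\mathcal N$.

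For each $x\in Q$ there is then a $z\in\mathcal N$ with $V(x)\cap V(z)\neq\emptyset$. So $x$ and $z$ are joined by a chain of $2d$ links, each consisting of a point $u$ and a step $u'$ from $u$. In particular $|x-z|\leq h$. Fix $i\leq N$ and choose the link for which $r=|\ell_i(u')-\ell_i(u)|$ is largest. We have
\begin{equation}
 B(\ell_i(z),|L_i(x-z)|)\subset B(\ell_i(u),4dr),\qquad 4dr\leq h.
\end{equation}
By \eqref{eq:doubling}, the ball on the right has $\kappa_i$-measure at most $C\kappa_i(B(\ell_i(u),r))$. Bounding this by the sum of the corresponding terms over all links, and then summing over $i$, we get $m(z,x-z)\leq C_0\delta$ with $C_0=C_0(d,A)$. Thus $Q$ is the union of the compact sets
\begin{equation}
 E=\{x\in Q:\ |x-z|\leq h,\ m(z,x-z)\leq C_0\delta\},\qquad z\in\mathcal N.
\end{equation}

It is clear that $w_i\leq h$ for each of these sets. For the second part of \eqref{eq:cover} we may assume that $E\neq\{z\}$. Let $v_1,\dots,v_J$, where $J\leq\beta d$, be a maximal basis of $E-z$ over $\RR$. Then $w_i\leq\beta d\max_j|L_iv_j|$, so \eqref{eq:doubling} gives
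\begin{equation*}
 \sum_{i=1}^N\kappa_i\big(B(\ell_i(z),w_i)\big)\leq C\sum_{j=1}^Jm(z,v_j)\leq Ch^\beta.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:subspaces}]
We may treat each of the $d+1$ polydiscs in $X$ separately. After identifying one of them with $Q$, the functions $\ell_i(x)=\ip{y_i}x$ are affine, with linear parts of norm at most $1$. Set $h=M^{-1/(\beta d)}$, and let $\kappa$ be the measure on $\FF$ with density $\rho(|\zeta|)$, where
\begin{equation}
 \rho(t)=t^{2q-\beta}\min\{1,h/t\}^{2k-\beta}.
\end{equation}
This density is integrable at $0$ because $q>0$, and at infinity because $2k-2q>\beta$. By scaling, $\kappa(\FF)=Ch^{2q}$. We also have
\begin{equation}\label{eq:ballmass}
 \kappa(B(a,r))\asymp r^\beta\rho(|a|+r)\qquad\text{for all }a\in\FF,\ 0<r\leq h.
\end{equation}
To see this, note that $\rho$ takes comparable values at comparable arguments. If $|a|\geq2r$, then $|\zeta|\asymp|a|+r$ on the ball and \eqref{eq:ballmass} follows. If $|a|<2r$, then the ball is contained in $B(0,3r)$ and at least half of its volume lies outside $B(0,r/2)$, so both sides are comparable to $r^{2q}$.

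By \eqref{eq:ballmass}, the measures $\kappa_i=\kappa/(N\kappa(\FF))$ satisfy the hypotheses of Lemma \ref{lem:cover} with $A=A(q)$. We obtain at most $CM$ sets covering $Q$. Fix one of them, say $E$, with marked point $z$ and widths $w_i$, and write $a_i=\ell_i(z)$.

If $|a_i|>2w_i$, let $T_i$ be the real Taylor polynomial of $\sigma_i$ at $a_i$ of degree $k-1$. By \eqref{eq:symbol}, it differs from $\sigma_i$ by at most $Cw_i^k|a_i|^{q-k}$ on $B(a_i,w_i)$. If $|a_i|\leq2w_i$, let $T_i=0$, so that the difference is at most $Cw_i^q$. In both cases, for $x\in E$ and $w_i>0$,
\begin{equation}
\begin{split}
 |\sigma_i(\ell_i(x))-T_i(\ell_i(x))|^2
 &\leq Cw_i^\beta(|a_i|+w_i)^{2q-\beta}\left(\frac{w_i}{|a_i|+w_i}\right)^{2k-\beta}\\
 &\leq Cw_i^\beta\rho(|a_i|+w_i)\leq C\kappa(B(a_i,w_i)),
\end{split}
\end{equation}
where we used $w_i\leq h$ and \eqref{eq:ballmass}. If $w_i=0$, the difference vanishes. Averaging over $i$ and applying \eqref{eq:cover}, we find that for all $x\in E$,
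\begin{equation}
 \frac1N\sum_{i=1}^N|\sigma_i(\ell_i(x))-T_i(\ell_i(x))|^2\leq C\kappa(\FF)h^\beta\leq Ch^{2q+\beta}=CM^{-2\gamma(q)}.
\end{equation}
Finally, $x\mapsto(T_i(\ell_i(x)))_{i=1}^N$ is a polynomial of degree less than $k$ in $\beta d$ real variables, with coefficients in $\RR^N$. Its values lie in the span of these coefficients, which has dimension at most $K=k^{\beta d}$. This is the subspace we attach to $E$.
\end{proof}

\section{Approximation by Sums of Discs and Shallow Networks}\label{sec:upper}

In this section we prove Theorems \ref{thm:measure} and \ref{thm:network}, together with the upper bounds in Theorems \ref{thm:zonoid} and \ref{thm:embedding}. We fix an activation $\sigma$ of degree $p$, and allow constants to depend on $d$ and $\sigma$. All four results are deduced from the following partial coloring statement.

\begin{proposition}\label{prop:color}
There are constants $N_0$ and $C$ with the following property. Let $N\geq N_0$, $y_1,\dots,y_N\in S$, $u\in[0,2]^N$ and $\chi^0\in[-1,1]^N$. Then there is a $\chi\in[-1,1]^N$, with at least $N/2$ coordinates equal to $\pm1$, such that $\sum_i(\chi_i-\chi_i^0)u_i=0$ and
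\begin{equation}\label{eq:color}
 \sup_{x\in X}\left|\sum_{i=1}^N(\chi_i-\chi_i^0)\,u_i\,D_x^\alpha\big[\sigma(\ip{y_i}x)\big]\right|\leq CN^{\frac12-\gamma(p-|\alpha|)}
 \qquad\text{for all }|\alpha|<p.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:measure}]
Write $\gamma_\alpha=\gamma(p-|\alpha|)$. For $|\alpha|<p$ the function $D^\alpha_x[\sigma(\ip yx)]$ is continuous, hence bounded and uniformly continuous, on $S\times X$. At the cost of an arbitrarily small error we may therefore replace $\tau$ by a finitely supported measure on its support. We may also assume that $n\geq2N_0$, since for smaller $n$ a single Dirac mass will do.

Suppose that $\tau=\sum_{i=1}^Na_i\delta_{y_i}$ has $N>n$ atoms. As in \cite{Sie}, we change only the small weights. The set $I=\{i:a_i\leq2/N\}$ has at least $N/2$ elements. Apply Proposition \ref{prop:color} to the points indexed by $I$, with $u_i=Na_i$ and $\chi^0=0$. Replacing $\chi$ by $-\chi$ if necessary, we have $\chi_i=-1$ for at least $N/8$ indices. Now replace $a_i$ by $(1+\chi_i)a_i$ for each $i\in I$. The result is a probability measure with at most $7N/8$ atoms, and the integral of $D_x^\alpha[\sigma(\ip yx)]$ has changed by at most $CN^{-\frac12-\gamma_\alpha}$, uniformly in $x\in X$. We repeat this until at most $n$ atoms remain. The total error is at most
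\begin{equation}
 C\sum_{j=0}^\infty\big((8/7)^jn\big)^{-\frac12-\gamma_\alpha}\leq Cn^{-\frac12-\gamma_\alpha},
\end{equation}
which proves \eqref{eq:main}.

Now suppose that $\gamma(p)<\frac12$, so that $\gamma_\alpha<\frac12$ for all $\alpha$. This time we first replace $\tau$ by an average of $2^Jn$ Dirac masses on its support, with $J$ large. It suffices to show that an average of an even number $N$ of Dirac masses can be replaced by the average of half of them with error $CN^{-\frac12-\gamma_\alpha}$, since these errors again form a geometric series.

Start from $\chi=0$, and apply Proposition \ref{prop:color} repeatedly, with $u_i=1$ and with the current values as $\chi^0$, to the coordinates which are not yet $\pm1$. Stop when their number $r$ is less than $N_0$. The sum of all coordinates is still $0$, and $N$ is even. So the sum of the remaining $r$ coordinates is an integer in $[-r,r]$ with the same parity as $r$, and we can round them to $\pm1$ without changing it. This gives $\chi\in\{\pm1\}^N$ with $\sum_i\chi_i=0$ and
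\begin{equation}
 \sup_{x\in X}\left|\sum_{i=1}^N\chi_iD_x^\alpha\big[\sigma(\ip{y_i}x)\big]\right|\leq C+C\sum_{j=0}^\infty(2^{-j}N)^{\frac12-\gamma_\alpha}\leq CN^{\frac12-\gamma_\alpha}.
\end{equation}
The points with $\chi_i=1$ form the required half.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:zonoid} and \ref{thm:embedding}]
Let $E\subset L_p$ have dimension $d+1$ over $\FF$. Among all $f_1,\dots,f_{d+1}\in E$ with $\|f_i\|_p\leq1$, choose a tuple which maximizes the absolute value of the real determinant of the map $x\mapsto f_x=\sum_if_ix_i$, computed in fixed real bases of $\FF^{d+1}$ and $E$. Replacing $f_j$ by $f_x$ multiplies this quantity by $|x_j|^\beta$. Hence $|x_j|\leq\|f_x\|_p$ for all $x$ and $j$, and in particular $\|f_x\|_p\geq1$ on $X$.

Let $Y=(\overline{f_1},\dots,\overline{f_{d+1}})$, and let $\tau$ be the image under $Y/|Y|$ of the measure with density $|Y|^p$. Then
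\begin{equation}
 \|f_x\|_p^p=\int_S|\ip yx|^p\,d\tau(y),\qquad\tau(S)\leq(d+1)^{1+p/2}.
\end{equation}
Apply Theorem \ref{thm:measure} to $\tau/\tau(S)$ with $\sigma(\zeta)=|\zeta|^p$. We get points $y_1,\dots,y_n\in S$ and weights $a_i\geq0$ such that, for $x\in X$,
\begin{equation}
 (1-\eta)\|f_x\|_p^p\leq\sum_{i=1}^na_i|\ip{y_i}x|^p\leq(1+\eta)\|f_x\|_p^p,\qquad\eta=Cn^{-\frac12-\gamma(p)}.
\end{equation}
By homogeneity this holds for all $x\in\FF^{d+1}$. Once $\eta\leq c(p)\epsilon$, a multiple of the map $f_x\mapsto(a_i^{1/p}\ip{y_i}x)_{i=1}^n$ is an embedding of the required kind. Since
\begin{equation}\label{eq:exponent}
 \frac12+\gamma(p)=\frac{\beta(d+1)+2p}{2\beta d},
\end{equation}
this gives the upper bound in Theorem \ref{thm:embedding}. By \eqref{eq:support}, the case $\FF=\CC$, $p=1$ is the upper bound in Theorem \ref{thm:zonoid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:network}]
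For $n<4$ we take $f_n=0$. Otherwise, choose $\mu$ in \eqref{eq:variation} with total variation at most $\sqrt2$. The positive and negative parts of its real and imaginary parts are four positive measures whose masses add up to at most $2$. We have $\ip\omega x+b=\ip{(\omega,\overline b)}{(x,1)}$, and $(x,1)\in X$ when $x\in\Omega$. After normalization, Theorem \ref{thm:measure} thus applies to each nonzero part with $\lfloor n/4\rfloor$ points. Adding the resulting networks gives the claim, because $\gamma(q)=\frac{q+1}{2d}$ when $\beta=2$.
\end{proof}

We now turn to Proposition \ref{prop:color}. We use the partial coloring lemma in the form given by Lovett and Meka. Their theorem produces coordinates within any prescribed positive distance of $\pm1$, and the version below follows by compactness. We write $|v|$ for the unnormalized Euclidean norm, so that $|v|=\sqrt N\|v\|$.

\begin{lemma}[Theorem 4 in \cite{LM}]\label{lem:LM}
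Let $v_1,\dots,v_R\in\RR^N$ and $\chi^0\in[-1,1]^N$, and let $c_1,\dots,c_R\geq0$ satisfy $\sum_je^{-c_j^2/16}\leq N/16$. Then there is a $\chi\in[-1,1]^N$, with at least $N/2$ coordinates equal to $\pm1$, such that $|(\chi-\chi^0)\cdot v_j|\leq c_j|v_j|$ for all $j$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:color}]
Fix $\alpha$ with $q=p-|\alpha|>0$. By the chain rule, the real part of $u_iD_x^\alpha[\sigma(\ip{y_i}x)]$ equals $\sigma_i(\ip{y_i}x)$, where $\sigma_i$ is $u_i$ times a derivative of $\operatorname{Re}\sigma$ of order $|\alpha|$ along vectors of length at most $1$. By homogeneity, the $\sigma_i$ satisfy \eqref{eq:symbol} up to a constant factor depending only on $\sigma$. Thus Lemma \ref{lem:subspaces} applies to the compact set
\begin{equation}
 \cF=\big\{(\sigma_i(\ip{y_i}x))_{i=1}^N:\ x\in X\big\}\subset\RR^N.
\end{equation}
The same is true of the imaginary part. We obtain a bounded number of sets $\cF$, each with its own exponent $\gamma=\gamma(p-|\alpha|)$, and we may use the same integer $K$ for all of them. Writing $\Phi(f)=(\chi-\chi^0)\cdot f$, we must arrange that $\Phi(u)=0$ and that $|\Phi|\leq CN^{\frac12-\gamma}$ on each $\cF$.

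The subspaces which Lemma \ref{lem:subspaces} provides at different scales are unrelated to each other. The following lemma, proved at the end of the section, lets us pass between scales with a bounded total loss.

\begin{lemma}\label{lem:chain}
For every $M\geq1$ and every integer $l\geq0$ there is a subset $\cG_l\subset\cF$ with at most $CM2^{(K+1)l}$ elements, such that each $f\in\cF$ can be written as
\begin{equation}\label{eq:decompose}
 f=\sum_{g\in\cG_l}t_g\,g+r_l(f),\qquad\sum_{g\in\cG_l}|t_g|\leq1+2^{-l},\qquad\|r_l(f)\|\leq C(2^lM)^{-\gamma}.
\end{equation}
\end{lemma}

Let $M\geq 1$ and a large integer $L$ be given. In Lemma \ref{lem:LM} we use the vector $u$ with threshold $0$, and, for each of the sets $\cF$, the following vectors:
\begin{itemize}
 \item every $g\in\cG_0$, with threshold $0$;
 \item the remainder $r_{l-1}(g)$, with threshold $l$, for every $g\in\cG_l$ and $1\leq l\leq L$.
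\end{itemize}
The sum in the hypothesis of Lemma \ref{lem:LM} is at most
\begin{equation}
 1+CM\sum_{l=0}^\infty2^{(K+1)l}e^{-l^2/16}\leq C_1M,
\end{equation}
where $C_1$ does not depend on $M$, $N$ or $L$. We set $N_0=16C_1$ and $M=N/N_0$, and let $\chi$ be the resulting partial coloring. Then $\Phi(u)=0$.

Fix one of the sets $\cF$ and put $s_l=\max_{g\in\cG_l}|\Phi(g)|$. We have $s_0=0$. Applying \eqref{eq:decompose} at level $l-1$ to the elements of $\cG_l$ gives
\begin{equation}
 s_l\leq(1+2^{1-l})s_{l-1}+Cl\sqrt N\,(2^lM)^{-\gamma},\qquad1\leq l\leq L.
\end{equation}
Both $\prod_l(1+2^{1-l})$ and $\sum_ll2^{-\gamma l}$ converge, so $s_L\leq CN^{\frac12-\gamma}$ with $C$ independent of $L$. For an arbitrary $f\in\cF$, we use \eqref{eq:decompose} at level $L$ and the Cauchy--Schwarz inequality to get
\begin{equation}
 |\Phi(f)|\leq2s_L+2N\|r_L(f)\|\leq CN^{\frac12-\gamma}+CN(2^LM)^{-\gamma}.
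\end{equation}
If $L$ is large enough in terms of $N$, this is \eqref{eq:color}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Apply Lemma \ref{lem:subspaces} with $2^lM$ in place of $M$. This gives at most $C2^lM$ subspaces, and an error $\eta=C(2^lM)^{-\gamma}$. Let $W$ be one of the subspaces and let $P_W$ be the orthogonal projection onto it. Let $\cF_W$ be the compact set of elements of $\cF$ within distance $\eta$ of $W$, which we may assume to be nonempty.

Choose $g_1,\dots,g_J\in\cF_W$, with $J\leq K$, whose projections form a maximal basis of $P_W\cF_W$. In this basis $P_W\cF_W$ is a subset of $[-1,1]^J$. Divide this cube into cubes of side $2^{-l}/K$. For each small cube which meets $P_W\cF_W$, choose one element of $\cF_W$ whose projection lies in it. We let $\cG_l$ consist of these representatives and of $g_1,\dots,g_J$, for all $W$. Each $W$ contributes at most $K+(2^{l+1}K)^K$ elements, so $\cG_l$ has the stated size.

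If $f\in\cF_W$, and $g$ is the representative of a small cube containing $P_Wf$, then $P_W(f-g)=\sum_jt_jP_Wg_j$ with $\sum_j|t_j|\leq2^{-l}$. The vector $r=f-g-\sum_jt_jg_j$ satisfies $P_Wr=0$. Hence $\|r\|=\|r-P_Wr\|\leq3\eta$, which proves \eqref{eq:decompose}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $\pi$ be the uniform probability measure on $S$. The lower bounds follow from the next proposition. As in \cite{BLM,LLW}, we diagonalize the kernel $|\ip yx|^p$. We then test against a function vanishing at the nodes, which is a standard device for quadrature rules (see for instance \cite{Bra}).

\begin{proposition}\label{prop:lower}
Suppose that $p>0$ is not an even integer. There is a constant $c=c(d,p)>0$ such that every signed measure $\tau'$ on $S$ carried by at most $n$ points satisfies
\begin{equation}
 \left\|\int_S|\ip y{\cdot\,}|^p\,d(\pi-\tau')(y)\right\|_{L_2(\pi)}\geq cn^{-\frac12-\gamma(p)}.
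\end{equation}
\end{proposition}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:zonoid} and \ref{thm:embedding}]
By invariance, $\int_S|\ip yx|^pd\pi(y)=\lambda_0|x|^p$ for a constant $\lambda_0>0$. So the Euclidean space $\FF^{d+1}$ is isometric to a subspace of $L_p$. An embedding of it into $\ell_p^n(\FF)$ with distortion $1+\epsilon$ is given by vectors $v_1,\dots,v_n$, which we may assume to be nonzero, such that $1\leq\sum_i|\ip{v_i}x|^p\leq(1+\epsilon)^p$ on $S$. Proposition \ref{prop:lower}, applied to $\tau'=\lambda_0\sum_i|v_i|^p\delta_{v_i/|v_i|}$, shows that $\epsilon\geq cn^{-\frac12-\gamma(p)}$. By \eqref{eq:exponent}, this is the required bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The kernel depends only on the lines through $x$ and $y$, so we work on the projective space $\mathbb P=\FF P^d$, a compact manifold of real dimension $\beta d$. Put $a=\beta/2$ and $b=\beta d/2$, and let $w(t)=c_{a,b}\,t^{a-1}(1-t)^{b-1}$ be the beta probability density on $[0,1]$. Let $R_k$ be the Jacobi polynomial of degree $k$ for the weight $w$, normalized by $R_k(1)=1$. It is given by Rodrigues' formula
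\begin{equation}\label{eq:rodrigues}
 R_k(t)w(t)=c_{a,b}\frac{(-1)^k\Gamma(b)}{\Gamma(k+b)}\frac{d^k}{dt^k}\left[t^{k+a-1}(1-t)^{k+b-1}\right].
\end{equation}
We use the following classical facts (see for instance \cite{Gan}). The space $L_2(\mathbb P,\pi)$ is the orthogonal sum of the eigenspaces $V_k$, $k\geq0$, of the Laplacian, with eigenvalues proportional to $k(k+a+b-1)$. An integral operator with continuous kernel $g(|\ip yx|^2)$ acts on $V_k$ as multiplication by $\int_0^1gR_kw\,dt$.

Let $T$ be the operator with kernel $|\ip yx|^p$, so that $g(t)=t^r$ with $r=p/2$. We insert \eqref{eq:rodrigues} and integrate by parts $k$ times. All boundary terms vanish, and the eigenvalue of $T$ on $V_k$ is
\begin{equation}
\begin{split}
 \lambda_k&=c_{a,b}\frac{\Gamma(b)}{\Gamma(k+b)}\,r(r-1)\cdots(r-k+1)\int_0^1t^{r+a-1}(1-t)^{k+b-1}dt\\
 &=(-1)^kc_{a,b}\frac{\Gamma(b)\Gamma(r+a)}{\Gamma(-r)}\cdot\frac{\Gamma(k-r)}{\Gamma(k+r+a+b)}.
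\end{split}
\end{equation}
Since $r$ is not an integer, no $\lambda_k$ is zero. By Stirling's formula,
\begin{equation}\label{eq:eigen}
 |\lambda_k|\geq c(1+k)^{-s},\qquad s=p+a+b=\beta d\left(\tfrac12+\gamma(p)\right).
\end{equation}

Fix a cube in a coordinate chart of $\mathbb P$, and divide it into congruent subcubes whose number is between $2n$ and $Cn$. At least half of them have no atom of $\tau'$ in their interior. Place a rescaled copy of a fixed nonnegative smooth bump function inside each of these, and let $\varphi$ be the sum. Then
\begin{equation}
 \int\varphi\,d\tau'=0,\qquad\int\varphi\,d\pi\geq c,\qquad\|\varphi\|_{C^j}\leq C_jn^{\frac j{\beta d}}\quad(j\geq0).
\end{equation}
Let $\varphi_k$ be the component of $\varphi$ in $V_k$. Applying powers of the Laplacian, we see that
\begin{equation}
 \sum_{k=0}^\infty(1+k)^{2j}\|\varphi_k\|_{L_2}^2\leq C_jn^{\frac{2j}{\beta d}}
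\end{equation}
for every even integer $j\geq0$. By H\"older's inequality the same bound holds for $j=s$.

It follows from \eqref{eq:eigen} that $\psi=\sum_k\lambda_k^{-1}\varphi_k$ satisfies $\|\psi\|_{L_2}\leq Cn^{\frac12+\gamma(p)}$. Moreover $T\psi=\varphi$ everywhere, since both sides are continuous. Let $e(x)=\int|\ip yx|^pd(\pi-\tau')(y)$. By Fubini's theorem and the symmetry of the kernel,
\begin{equation*}
 c\leq\int\varphi\,d(\pi-\tau')=\int\psi\,e\,d\pi\leq Cn^{\frac12+\gamma(p)}\|e\|_{L_2}.\qedhere
\end{equation*}
\end{proof}

\end{document}
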